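# A Short Proof of the Stability Theorem for the Nonlinear PCA Learning Rule

Claude

*Autonomous unpublished manuscript*

## Abstract

Oja gave moment conditions under which a separating matrix is a locally asymptotically stable point of the averaged nonlinear PCA learning rule, for independent symmetric sources and a smooth odd activation function. A shorter proof of this theorem is given here. The averaged update is kept in the form of a correlation between the reconstruction residual and the neuron outputs, and only one weight is moved at a time. A single parity argument then yields the stationary point and every column of the Jacobian, with no series expansions and no sums over indices. The same formula covers networks with fewer neurons than sources. Like the original, the proof assumes that the averaged update can be differentiated under the expectation. This is verified for hyperbolic tangents and odd powers when the sources have the appropriate finite moments, and an example shows that it cannot be omitted in general.

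## 1 Introduction

The *Nonlinear PCA learning rule* of Oja, Ogawa and Wangviwattana [10] updates an $n\times m$ weight matrix by

$$\mathbf W_{k+1}=\mathbf W_k+\mu_k\,[\mathbf x_k-\mathbf W_k\,g(\mathbf W_k^T\mathbf x_k)]\;g(\mathbf W_k^T\mathbf x_k)^T. \tag{1}$$

Here $\mathbf x_k$ is the input, $\mu_k$ is a step size, and the activation function $g$ acts on each coordinate. The bracket is the residual left when the input is reconstructed from the $m$ outputs. Karhunen and Joutsensalo [6] related the rule to minimizing the mean square of this residual, and applied it to signal separation. The model for that application is the following.

**Assumption 1.** The inputs are independent copies of $\mathbf x=\mathbf Q\mathbf u$, where $\mathbf Q$ is an unknown orthogonal matrix and the *sources* $u_1,\dots,u_n$ are independent with zero mean.

Oja [8, Theorem 1] explained why the rule can recover the sources. For symmetric sources and odd $g$, he found conditions under which $\mathbf Q$, with suitably scaled columns, is locally asymptotically stable for the averaged form of (1). Later accounts of the rule are [9] and [5, Chapter 12]. The proof in [8] writes the averaged update as $G(\mathbf Z)-\mathbf ZH(\mathbf Z)$ and perturbs all $n^2$ weights at once. It expands the elements of $G$ and $H$ separately, multiplies out the second term, and collects coefficients. This linearization occupies eqs. (55)–(79) of [8]. We know of no shorter earlier proof, and our comparisons are with this one.

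The purpose of this paper is to prove the same theorem without that computation. The update is a residual times an output. Moving one weight changes only one output, and the rate of change has the same parities as the source feeding that weight. These facts give the whole Jacobian in one identity, eq. (10) below.

Several ingredients are known. Linearizing at a separating point and finding blocks of orders one and two is the plan of [8]. It is also the plan of Cardoso and Laheld [2] and of Amari, Chen and Cichocki [1] for relative gradient algorithms; Forré [4, Theorem 7.20] gives a recent rigorous treatment of the latter analysis. Parity is a familiar tool as well. The closest use we know is by Moustakides, Salib and Basioti [7], who discard terms of a Taylor expansion by parity for two sign-symmetric sources. The works [1, 2, 4, 7] concern multiplicative updates, which differ from (1). Our contribution is the short derivation for the rule (1).

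Section 2 illustrates the idea with two sources. Section 3 states the theorem and its counterpart for fewer neurons, and Section 4 concludes. The proofs are in the Appendix, and they use no result of [8].

## 2 Moving a single weight: an example

**Example 1.** Take two independent symmetric sources, an odd $g$, and $\mathbf Q=\mathbf I$. Start from a diagonal weight matrix and let the first source leak into the second neuron:

$$\mathbf W=\begin{pmatrix}\alpha_1&t\\0&\alpha_2\end{pmatrix}.$$

The outputs and residuals are

$$\begin{aligned}h_1&=g(\alpha_1u_1), & r_1&=u_1-\alpha_1h_1-th_2,\\ h_2&=g(\alpha_2u_2+tu_1), & r_2&=u_2-\alpha_2h_2,\end{aligned}$$

and the mean update has the elements $E\{r_ih_j\}$. Now reverse the signs of $u_1$ and $t$ together. The source distribution is unchanged, $h_1$ and $r_1$ change sign, and $h_2$ and $r_2$ stay as they are.

Hence the off-diagonal elements of the mean update are odd in $t$, and vanish at $t=0$. The diagonal elements are even in $t$, and so have no first-order response. To first order, a leak therefore acts only on itself and on the opposite leak. This is where the $2\times2$ matrices below come from.

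## 3 Analysis of the averaged rule

In the coordinates $\mathbf Z=\mathbf Q^T\mathbf W$, the rule (1) keeps its form, with $\mathbf u$ in place of $\mathbf x$. Its averaged differential equation is

$$\frac{d\mathbf Z}{dt}=f(\mathbf Z)=E\{\mathbf r\,\mathbf h^T\},\qquad \mathbf h=g(\mathbf Z^T\mathbf u),\qquad \mathbf r=\mathbf u-\mathbf Z\mathbf h. \tag{2}$$

This is eq. (23) of [8], where $G=E\{\mathbf u\mathbf h^T\}$ and $H=E\{\mathbf h\mathbf h^T\}$. As in [8], the theorems are local statements about (2).

For scalars $\alpha_1,\dots,\alpha_n$, put

$$\begin{gathered}\sigma_i^2=E\{u_i^2\},\quad B_i=E\{g^2(\alpha_iu_i)\},\quad C_i=E\{g'(\alpha_iu_i)\},\quad F_i=E\{u_ig(\alpha_iu_i)\},\\ A_i=E\{u_i^2g'(\alpha_iu_i)\}-2\alpha_iE\{u_ig(\alpha_iu_i)g'(\alpha_iu_i)\}-B_i.\end{gathered} \tag{3}$$

Let $\mathbf D$ denote the point whose stability is in question. We make explicit the regularity that [8] uses tacitly in its eqs. (57) and (63).

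**Assumption 2.** The expectations in (3) converge absolutely. The function $f$ is defined near $\mathbf D$ and differentiable at $\mathbf D$, and its partial derivatives there may be taken under the expectation.

### 3.1 The multi-unit case

Let $m=n$.

**Theorem 1** (Oja [8]). *Under Assumption 2, suppose that:*

1. *the distribution of $\mathbf u$ is symmetric about the origin;*
2. *$u_1,\dots,u_n$ are independent;*
3. *$g$ is odd and continuously differentiable;*
4. *$F_i=\alpha_iB_i$ and $A_i<0$ for every $i$;*
5. *for all $i<j$, both eigenvalues of*

$$\mathbf M_{ij}=\begin{pmatrix}\sigma_i^2C_j-\alpha_iC_jF_i-B_j&-\alpha_iC_iF_j\\-\alpha_jC_jF_i&\sigma_j^2C_i-\alpha_jC_iF_j-B_i\end{pmatrix} \tag{4}$$

*have negative real parts.*

*Then $\mathbf D=\operatorname{diag}(\alpha_1,\dots,\alpha_n)$ is a stationary point of (2), and it is locally asymptotically stable, with an exponential rate.*

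See the Appendix for the proof.

**Note 1.** This contains Theorem 1 of [8] in full. The sources may have different distributions and variances, $g$ need not be monotonic, and the $\alpha_i$ may have either sign. The original also asks for a density, for a second derivative of $g$, and for condition 5 with $i=j$. These are not needed.

**Note 2.** Assumption 2 holds if $g$ is continuously differentiable and, for some integer $s\ge1$,

$$|g'(y)|\le \text{const}\cdot(1+|y|^{s-1}),\qquad E\{\|\mathbf u\|^{2s}\}<\infty. \tag{5}$$

Indeed, for $\mathbf Z$ in a bounded set, $\mathbf r\mathbf h^T$ and its partial derivatives are bounded by a multiple of $1+\|\mathbf u\|^{2s}$, and so are the integrands in (3). By dominated convergence, $f$ is continuously differentiable and can be differentiated under the expectation. This covers both families studied in [8]. For $g(y)=\tanh(\beta y)$ it asks only for finite variances. For an odd power $g(y)=y^s$ with all $\alpha_i\ne0$, it asks only that the $B_i$ be finite.

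**Note 3.** No proof can simply dispense with Assumption 2. The Appendix gives a symmetric density and a bounded smooth odd $g$ for which all five conditions hold, in the form stated in [8], and yet $\mathbf D$ is unstable. What fails there is differentiation under the expectation.

### 3.2 The one-unit and few-unit cases

The same argument applies when there are fewer neurons than sources.

**Theorem 2.** *Let $1\le m<n$, put $\alpha_i=0$ for $i>m$, and let $\mathbf D$ consist of the first $m$ columns of $\operatorname{diag}(\alpha_1,\dots,\alpha_n)$. Suppose that Assumption 2 and conditions 1–3 hold, that conditions 4 and 5 hold for indices at most $m$, and that*

$$\sigma_i^2C_j-B_j<0\qquad\text{whenever } j\le m<i. \tag{6}$$

*Then $\mathbf D$ is a locally asymptotically stable stationary point of (2).*

Up to renumbering the sources, the case $m=1$ gives Theorem 2 of [8], which is obtained there by a second perturbation calculation.

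## 4 Conclusions

Oja's stability conditions can be read off from one application of the product rule to the residual and the output. Keeping the residual intact removes the separate expansions of $G$ and $H$ and the multiplication of the latter by the perturbed weight matrix. Moving one weight removes the sums over indices. One parity statement accounts for every vanishing expectation, both at the stationary point and in the Jacobian. The resulting identity serves for diagonal weights, for off-diagonal weights, and for sources that no neuron extracts. As in [8], the last step is Lyapunov's linearization principle.

## 5 Appendix

We use that principle in the following form (see e.g. [3, Chapter 13]). *Suppose that $f(\mathbf D)=0$, that $f$ is differentiable at $\mathbf D$, and that all eigenvalues of its derivative $L$ have negative real parts. Then there are $K,\gamma>0$ such that every solution of $d\mathbf Z/dt=f(\mathbf Z)$ starting close enough to $\mathbf D$ satisfies $\|\mathbf Z(t)-\mathbf D\|\le Ke^{-\gamma t}\|\mathbf Z(0)-\mathbf D\|$ for $t\ge0$.* (With $\mathbf X=\mathbf Z-\mathbf D$, the positive definite quadratic form $V=\int_0^\infty\|e^{sL}\mathbf X\|^2ds$ obeys $dV/dt=-\|\mathbf X\|^2+o(\|\mathbf X\|^2)$.)

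Write $\mathbf e_i$ for the coordinate vectors and $\mathbf E_{ij}=\mathbf e_i\mathbf e_j^T$.

**Proof of Theorem 1.** Say that a function of $\mathbf u$ has *type $i$* if it is odd in $u_i$ and even in each other coordinate. By conditions 1 and 2, reversing the sign of one coordinate preserves the distribution of $\mathbf u$. So an integrable product of two functions of different types has mean zero.¹ At $\mathbf Z=\mathbf D$, both $h_k=g(\alpha_ku_k)$ and $r_k=u_k-\alpha_kh_k$ have type $k$. Therefore

$$E\{a\,\mathbf h\}=E\{ah_i\}\,\mathbf e_i,\qquad E\{a\,\mathbf r\}=E\{ar_i\}\,\mathbf e_i\qquad\text{for } a \text{ of type } i. \tag{7}$$

In particular, column $j$ of $f(\mathbf D)$ is $E\{h_j\mathbf r\}=(F_j-\alpha_jB_j)\mathbf e_j=0$, so $\mathbf D$ is stationary.

Now differentiate at $\mathbf D$ with respect to the single weight $z_{ij}$. Only the $j$-th output moves:

$$\partial\mathbf h=p\,\mathbf e_j,\qquad \partial\mathbf r=-h_j\mathbf e_i-\alpha_jp\,\mathbf e_j,\qquad\text{where } p=u_i\,g'(\alpha_ju_j). \tag{8}$$

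Since $g'$ is even, $p$ has type $i$, whether or not $i=j$. Let $L$ be the derivative of $f$ at $\mathbf D$. The product rule and then (7) give

$$L\mathbf E_{ij}=E\{p\,\mathbf r\}\,\mathbf e_j^T-\mathbf e_i\,E\{h_j\mathbf h\}^T-\alpha_j\mathbf e_j\,E\{p\,\mathbf h\}^T \tag{9}$$

$$=\big(E\{pr_i\}-B_j\big)\,\mathbf E_{ij}-\alpha_jE\{ph_i\}\,\mathbf E_{ji}. \tag{10}$$

For $i=j$ this says $L\mathbf E_{ii}=A_i\mathbf E_{ii}$. For $i\ne j$, independence gives $E\{pr_i\}=C_j(\sigma_i^2-\alpha_iF_i)$ and $E\{ph_i\}=C_jF_i$. The two coefficients in (10) are then the first column of $\mathbf M_{ij}$ in the basis $\mathbf E_{ij},\mathbf E_{ji}$, and exchanging $i$ and $j$ gives the second.

Thus $L$ is block diagonal, with the blocks $A_i$ and $\mathbf M_{ij}$, $i<j$. By conditions 4 and 5 its eigenvalues have negative real parts, and the linearization principle applies. ∎

¹ All products used are integrable. By independence, their terms factor into functions of single sources. Each factor is either a product of at most two of the square integrable variables $u_k,h_k$, or $g'(\alpha_ku_k)$ times one of $u_k^2,\ u_kh_k,\ u_k,\ h_k,\ 1$. Of these last five, the first two occur in (3). The other three are dominated by them for $|u_k|\ge1$ and are bounded for $|u_k|\le1$.

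**Proof of Theorem 2.** Append $n-m$ zero columns to $\mathbf Z$. Since $g(0)=0$, this only appends zero columns to $f$. The proofs of stationarity and of (10) apply unchanged to the columns $j\le m$, and for $i\le m$ they give the same blocks as before. For $i>m$ we have $h_i=0$ and $r_i=u_i$, so (10) becomes $L\mathbf E_{ij}=(\sigma_i^2C_j-B_j)\mathbf E_{ij}$. These remaining eigenvalues are negative by (6). ∎

**Proof of the claim in Note 3.** This example plays no part in the proofs above. Let $n=1$, and let $u$ be symmetric with $v=|u|$ uniform on $I_k=[2^k,\,2^k(1+8^{-k})]$ with probability $7\cdot8^{-k}$, for $k\ge1$. Then $\sigma^2=E\{u^2\}<\infty$ and $c=E\{v\}<3$.

Choose a smooth odd $g$ that equals $c+b$ on $[1,\infty)$, where $0\le b\le1$ and

- $b=0$ on $[1,32]$ and on every $I_k$;
- $b=1$ on $[2^k(1+2\cdot8^{-k}),\,3\cdot2^{k-1}]$ for every $k\ge5$.

With $\alpha_1=1$ we get $F_1=B_1=c^2$, $C_1=0$, $A_1=-c^2$ and $\mathbf M_{11}=-c^2\mathbf I$. So all five conditions hold, even with $i=j$ allowed in the fifth.

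For $z=1+\varepsilon$ with $0<\varepsilon<16\cdot8^{-6}$,

$$f(z)=-c^2\varepsilon+E\big\{b(zv)\,[\,v-2zc-z\,b(zv)\,]\big\}.$$

Wherever $b(zv)\ne0$ we have $v\ge32$, so the bracket is at least $v/2$. Take $k\ge6$ with $2\cdot8^{-k}\le\varepsilon<16\cdot8^{-k}$. Then $b(zv)=1$ for $v\in I_k$, and hence

$$f(1+\varepsilon)\ge-9\varepsilon+7\cdot8^{-k}\,2^{k-1}>5\varepsilon.$$

Solutions starting just above the stationary point $z=1$ are therefore driven away from it. The example can be given unit variance: replacing $u$ by $u/\sigma$ and $g(y)$ by $g(\sigma y)/\sigma$ preserves the five conditions and divides $f$ by $\sigma^2$. ∎

## References

[1] S. Amari, T.-P. Chen, and A. Cichocki, "Stability analysis of learning algorithms for blind source separation," *Neural Networks*, **10**, 1345–1351 (1997).

[2] J.-F. Cardoso and B. Laheld, "Equivariant adaptive source separation," *IEEE Trans. Signal Processing*, **44**, 3017–3030 (1996).

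[3] E. A. Coddington and N. Levinson, *Theory of Ordinary Differential Equations*. New York: McGraw-Hill (1955).

[4] P. Forré, "Foundations of independent component analysis," arXiv:2608.13229 (2026).

[5] A. Hyvärinen, J. Karhunen, and E. Oja, *Independent Component Analysis*. New York: Wiley (2001).

[6] J. Karhunen and J. Joutsensalo, "Representation and separation of signals using nonlinear PCA type learning," *Neural Networks*, **7**, 113–127 (1994).

[7] G. V. Moustakides, F. Salib, and K. Basioti, "Adaptive blind separation of two dependent sources," arXiv:1906.10004 (2019).

[8] E. Oja, "The nonlinear PCA learning rule and signal separation – mathematical analysis," Helsinki University of Technology, Laboratory of Computer and Information Science, Report A26 (1995).

[9] E. Oja, "The nonlinear PCA learning rule in independent component analysis," *Neurocomputing*, **17**, 25–45 (1997).

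[10] E. Oja, H. Ogawa, and J. Wangviwattana, "Learning in nonlinear constrained Hebbian networks," in *Artificial Neural Networks*, eds. T. Kohonen et al. Amsterdam: Elsevier, 385–390 (1991).
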